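# Discovering All Most Specific Sequential Patterns

Claude

*Autonomous unpublished manuscript*

Gunopulos, Khardon, Mannila, Saluja, Toivonen, and Sharma proved that the most specific interesting sentences of a language can be found with polynomially many queries and in time $N^{O(\log N)}$, where $N$ is the size of the border of the theory. Their theorem requires the language to be representable as sets, and they left the case of sequences open.

We prove the theorem for sequences. Our deterministic algorithm handles sequences of itemsets of unbounded length, with an arbitrary taxonomy on the items, within the same time bound and the corresponding query bound. Sets, serial episodes, and parallel episodes are special cases. To our knowledge, no subexponential bound in the size of the border was known even for words under the subsequence order.

The main step is a quasi-polynomial dualization algorithm for this order.

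Additional Key Words and Phrases: Data mining, sequential patterns, episodes, dualization, membership queries

## 1. INTRODUCTION

Many data mining tasks ask for the sentences of a language that are interesting in a database, where every generalization of an interesting sentence is also interesting. The answer is summarized by its *border*, which consists of the set $MTh$ of most specific interesting sentences and the set $Bd^-$ of most general uninteresting ones. An algorithm that sees the data only by asking whether a sentence is interesting must ask about the whole border [Mannila and Toivonen 1997]. The size $N$ of the border is therefore the natural measure of the problem.

The main theorem of Gunopulos et al. [2003, Theorem 30] concerns languages that are *representable as sets*, that is, isomorphic to a subset lattice. For these, their Dualize and Advance algorithm takes time $N^{O(\log N)}$ and asks at most $|Bd^-|+\mathit{width}\cdot|MTh|$ queries. Here the width bounds the number of immediate specializations of a sentence.

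For sets, the running time is now settled. The dualization algorithm of Elbassioni et al. [2026] lowers the exponent to $O(\sqrt{\log N/\log\log N})$. By Kobayashi et al. [2026], this is optimal under the Exponential Time Hypothesis (ETH).

This article weakens the hypothesis of the theorem. Gunopulos et al. name sequential patterns and episodes as languages to which their algorithm does not apply, and they close by asking which structures other than sets admit efficient algorithms. Later work reached rigid sequences, certain products of posets, and distributive lattices (see Section 7). It did not reach the subsequence order, which is not a lattice and in which one pattern can occur in another in exponentially many ways.

We show that both borders of a theory of sequential patterns can be computed in time $N^{O(\log N)}$ with at most
$$|Bd^-|+(2k+1)n\,|MTh|+1$$
queries (Theorem 17). Here $n$ is the number of items and $k$ is the greatest length of an interesting pattern, so $(2k+1)n$ plays the role of the width.

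In outline, we must find a pattern that the known parts of the two borders do not classify. We build it from left to right, ordering the possible continuations by a majority vote of the known border elements. Whenever the first continuation is of no use, the conditions imposed by half of the voters can be replaced by at most two simpler conditions. After logarithmically many such events no voters remain, and dynamic programming solves the simpler conditions.

Section 2 defines the problem, and Section 3 describes what follows from results on sets. Section 4 presents and analyzes the dualization algorithm. Section 5 derives the main theorem, and Section 6 applies it. Sections 7 and 8 discuss related work and open questions.

## 2. SEQUENCE MINING AS THEORY EXTRACTION

Let $R$ be a set of $n\ge1$ *items* with a partial order $\le$, called the *taxonomy*. We read $i<j$ as saying that $i$ is a more general category than $j$. The taxonomy is *flat* if distinct items are incomparable.

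An *ideal* is a set $S\subseteq R$ such that $j\in S$ and $i\le j$ imply $i\in S$. An *itemset* is a nonempty ideal. We write $S+i$ for $S\cup\{i\}$. The largest ideal that does not contain $i$ is $R_i=\{j\mid i\not\le j\}$.

A *pattern* is a finite, possibly empty, sequence $w=W_1\cdots W_d$ of itemsets. Its *length* is $|w|=d$ and its *size* is $\|w\|=\sum_r|W_r|$. We denote the itemsets of a pattern by the corresponding capital letter, and put $W_r=\emptyset$ for $r>d$. Juxtaposition means concatenation, with empty sets dropped.

We write $u\preceq w$, and say that $u$ *generalizes* $w$, if there are indices $j_1<\dots<j_{|u|}$ with $U_r\subseteq W_{j_r}$ for all $r$. Three facts follow directly by considering such an embedding.

- **(F1)** If $yz\preceq v$, and $v'$ is the shortest prefix of $v=v'v''$ with $y\preceq v'$, then $z\preceq v''$.
- **(F2)** If $u\preceq yz$, and $u'$ is the longest prefix of $u=u'u''$ with $u'\preceq y$, then $u''\preceq z$.
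- **(F3)** If $u\prec w$, then $w$ is reached from $u$ through a chain of patterns, each obtained by adding one item to an itemset or by inserting a one-element itemset.

By (F3), a pattern $w$ has at most $(2|w|+1)n$ immediate specializations and at most $\|w\|$ immediate generalizations.

For a set $P$ of patterns, ${\downarrow}P$ is the set of all generalizations of its members, and ${\uparrow}P$ is the set of all their specializations. Both include $P$.

*Definition 1.* A *sequence language* $\mathcal L$ is given by $(R,\le)$ and a finite list $\Phi$ of forbidden patterns. It consists of all patterns outside ${\uparrow}\Phi$.

Let $q$ be a predicate on $\mathcal L$, and call $w$ *interesting* if $q(w)$ holds. We assume that the set $Th$ of interesting patterns is finite and closed under generalization. Its maximal elements form $MTh$, and the minimal elements of $\mathcal L\setminus Th$ form $Bd^-$. A *query* evaluates $q$ on one pattern, at unit cost.

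*Problem 2 (Borders).* Given $\mathcal L$ and query access to $q$, compute $MTh$ and $Bd^-$.

### 2.1 Sequential Patterns, Episodes, and Sets

With $\Phi=\emptyset$ we obtain the sequential patterns of Agrawal and Srikant [1995], with the taxonomies of Srikant and Agrawal [1996]. With a flat taxonomy, lists of at most $2n^2$ forbidden patterns give three more languages.

- Forbidding every two-element itemset gives words under the subsequence order. These are the serial episodes of Mannila et al. [1995].
- Forbidding also $\{j\}\{i\}$ whenever $i$ precedes $j$ in a fixed numbering gives multisets, or parallel episodes.
- Forbidding instead $\{i\}\{j\}$ for all $i,j\in R$ gives the subsets of $R$.

Thus every language representable as sets is a sequence language.

## 3. COMPLEXITY OF FINDING ALL INTERESTING SEQUENCES

Call a pair $(P,Q)$ of finite sets of patterns *consistent* if ${\downarrow}P\cap{\uparrow}Q=\emptyset$. One should think of $P$ as known to be interesting and of $Q$ as known not to be. A *gap* is a pattern outside ${\downarrow}P\cup{\uparrow}Q$. The following problem takes the place of the hypergraph transversal computation.

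*Problem 3 (Gap).* Given a consistent pair $(P,Q)$, find a gap or report that none exists.

In Sections 3 and 4 we put $m=|P|+|Q|+2$. We let $\ell$ be the maximum of 1 and the sizes of the patterns in $P\cup Q$. The next observation is immediate from the definitions.

*Observation 4.* Let $w$ be a gap. Every specialization of $w$ is a gap or lies in ${\uparrow}Q$. Every generalization of $w$ is a gap or lies in ${\downarrow}P$. In particular, a generalization of $w$ of size greater than $\ell$ is a gap.

We first record what the best algorithm for sets gives.

**THEOREM 5** [Elbassioni et al. 2026]. *Let $\mathcal H$ and $\mathcal G$ be antichains of subsets of a finite set, with total input size $M$. In deterministic time $M^{O(\sqrt{\log M/\log\log M})}$ one can find a set $X$ for which exactly one of the following holds, or report that there is none: $X$ meets every member of $\mathcal H$; $X$ contains a member of $\mathcal G$.*

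**PROPOSITION 6.** *Suppose the taxonomy is flat and every pattern in $P$ has length at most $k$. Then Problem 3 can be solved in time $M^{O(\sqrt{\log M/\log\log M})}$, where $M=4^{k+1}mn\ell$.*

PROOF. A gap of length greater than $k+1$ remains a gap when truncated to that length. For $X\subseteq\{1,\dots,k+1\}\times R$, let $\pi(X)$ be the sequence of nonempty rows of $X$, and call $X$ a *placement* of $\pi(X)$. A pattern has at most $2^{k+1}$ placements.

We have $u\preceq\pi(X)$ exactly when $X$ contains a placement of $u$. Let $\mathcal G$ consist of the inclusion-minimal placements of members of $Q$.

We have $\pi(X)\preceq v$ exactly when $X$ is contained in a placement of a pattern obtained from $v$ by deleting whole itemsets. Let $\mathcal H$ consist of the inclusion-minimal complements of these placements, over all $v\in P$.

The two conditions of Theorem 5 now say $\pi(X)\notin{\downarrow}P$ and $\pi(X)\in{\uparrow}Q$. By consistency the second implies the first. So exactly one holds if and only if $\pi(X)$ is a gap. □

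This routine encoding is exponential in the length of the patterns, as is the level-wise algorithm.

*Example 7.* In the language of words, let the interesting words be the subsequences of $x_1\cdots x_n$, where the letters are distinct. There are $2^n$ of them, but $|MTh|=1$ and $|Bd^-|=n(n+1)/2$. Both methods take exponential time on this theory.

Algorithms for lattices do not carry over directly either, since they form meets and joins of border elements. The words $a_1b_1\cdots a_rb_r$ and $b_1a_1\cdots b_ra_r$ have $2^r$ maximal common generalizations.

Two known results limit what can be achieved. First, Problem 2 includes the generation of minimal transversals, by declaring the nontransversals interesting. Under ETH, its exponent therefore cannot be $o(\sqrt{\log N/\log\log N})$ [Kobayashi et al. 2026]. Second, it is NP-complete to decide whether a list of maximal common subsequences of given words omits one [Buzzega et al. 2025]. So $Bd^-$ cannot be dropped from a quasi-polynomial bound unless NP has quasi-polynomial algorithms, even with direct access to the data.

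## 4. THE DUALIZATION ALGORITHM FOR SEQUENCES

Let $y$ be a pattern, let $J\subseteq K$ be ideals, and put $p=|y|+1$. The *cell* $C(y,J,K)$ consists of the patterns $w$ that begin with $y$ and satisfy $J\subseteq W_p\subseteq K$. Its least element is $yJ$. We abbreviate $C(y,J,R)$ to $C(y,J)$. Thus $C(y,\emptyset)$ consists of all patterns that begin with $y$, including $y$ itself.

An *edit* changes a pattern at one position. For an ideal $S$ and a pattern $w=yW_px$ with $|y|=p-1$, define
$$\mathrm{ins}_{p,S}(w)=y\,S\,W_p\,x,\qquad \mathrm{add}_{p,S}(w)=y\,(W_p\cup S)\,x,\qquad \mathrm{cut}_{p,S}(w)=y\,(W_p\cap S)\,x .$$
The first two edits specialize $w$ and are called *upward*. The third generalizes $w$ and is called *downward*.

A pattern $w$ *obeys* a set $E$ of edits if $e(w)\in{\uparrow}Q$ for every upward $e\in E$, and $e(w)\in{\downarrow}P$ for every downward $e\in E$. Our aim is to replace the requirement of being a gap by the requirement of obeying $O(\log m)$ edits.

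### 4.1 Eliminating the Members of $P$

Fix a cell $C(y,J)$ and let $p=|y|+1$. The *steps* available in this cell are of two kinds. Each step $a$ has a successor $(y_a,J_a)$ and a set $E_a$ of upward edits.

- An item $i\notin J$ is a step if $J+i$ is an ideal. We put $(y_i,J_i)=(y,J+i)$ and $E_i=\{\mathrm{ins}_{p,J+i},\mathrm{add}_{p,J+i}\}$.
- If $J\ne\emptyset$, there is a step $\#$ that closes the current itemset. We put $(y_\#,J_\#)=(yJ,\emptyset)$ and $E_\#=\{\mathrm{ins}_{p,J}\}$.

There are between 1 and $n$ steps. Write $C_a=C(y_a,J_a)$.

Each pattern $v$ ranks the steps by how early it can accommodate them. Let $g$ be least with $y\preceq V_1\cdots V_g$. For an itemset $S$, let $\mathrm{pos}_v(S)$ be the least $j>g$ with $S\subseteq V_j$. It is $\infty$ if $g$ or $j$ does not exist. Define
$$\tau_v(i)=\mathrm{pos}_v(J+i),\qquad \tau_v(\#)=\mathrm{pos}_v(J)+\tfrac12 .$$

**LEMMA 8.**

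(i) *Each $C_a$ is contained in $C(y,J)$. Every pattern of $C(y,J)$ other than $yJ$ lies in some $C_a$.*

(ii) *If $w\in C(y,J)$ and $e\in E_a$, then $e(w)\in C_a$.*

(iii) *Let $a\ne b$ be steps with $\tau_v(a)\le\tau_v(b)$. If $w\in C_b$ and $w\preceq v$, then $e(w)\preceq v$ for some $e\in E_a$.*

PROOF. The containment in (i) and all of (ii) follow from the definitions. For the rest of (i), let $w\in C(y,J)$ and $w\ne yJ$. If $W_p\ne J$, a minimal item $i$ of $W_p\setminus J$ is a step, and $w\in C_i$. If $W_p=J$, then $J\neq\emptyset$ because $w\neq yJ$, and $w\in C_\#$.

For (iii), write $w=yW_px$. Since $w\in C_b$, the set $W_p$ is nonempty. By (F1), $j=\mathrm{pos}_v(W_p)$ is finite and $x\preceq V_{j+1}\cdots V_{|v|}$.

We claim that $\tau_v(a)\le j$. If $b$ is an item, then $J+b\subseteq W_p$, so $\tau_v(a)\le\tau_v(b)\le j$. If $b=\#$, then $W_p=J$ and $a$ is an item. In that case $\tau_v(a)$ is an integer no larger than $j+\frac12$, which proves the claim.

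Let $S=J+a$ if $a$ is an item, and $S=J$ if $a=\#$. By the claim, $\mathrm{pos}_v(S)\le j$. If $\mathrm{pos}_v(S)<j$, then $S$ can be matched strictly between positions $g$ and $j$, so $\mathrm{ins}_{p,S}(w)\preceq v$. If $\mathrm{pos}_v(S)=j$, the claim forces $a$ to be an item. Then $W_p\cup S\subseteq V_j$, so $\mathrm{add}_{p,S}(w)\preceq v$. □

Given $P'\subseteq P$, write $a\to b$ if $\tau_v(a)\le\tau_v(b)$ for at least half of the patterns $v\in P'$. Any two steps are related in at least one direction. The steps can therefore be listed so that
$$a_1\to a_2\to\dots\to a_r .$$
This is the theorem of Rédei [1934] on tournaments. To build the list, insert each new step $b$ just before the first listed $a$ with $b\to a$, or at the end if there is none. We call the list a *majority order* for $P'$.

### 4.2 Eliminating the Members of $Q$

For patterns $u$ and $y$, write $u=u'u''$, where $u'$ is the longest prefix with $u'\preceq y$. Let $\mathrm{next}(u,y)$ be the first itemset of $u''$, or $\emptyset$ if $u''$ is empty.

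**LEMMA 9.** *Let $w$ begin with $y$, let $p=|y|+1$, and let $u\preceq w$. For every item $i$ the following hold.*

(i) *If $i\notin\mathrm{next}(u,y)$, then $u\preceq\mathrm{cut}_{p,R_i}(w)$.*

(ii) *If $i\in\mathrm{next}(u,y)$ and $i\notin W_p$, then $u\preceq\mathrm{cut}_{p,S}(w)$ for every ideal $S$.*

PROOF. Write $w=yW_px$. By (F2), $u''\preceq W_px$. If $u''\preceq x$, then $u\preceq yx$ and both conclusions hold. Otherwise $U=\mathrm{next}(u,y)$ is contained in $W_p$, and the rest of $u''$ generalizes $x$. This cannot happen in case (ii). In case (i), $U$ is an ideal without $i$, so $U\subseteq W_p\cap R_i$. □

### 4.3 The Search

The algorithm has two recursive procedures. The arguments $P'$ and $Q'$ hold the patterns not yet eliminated, and $E$ holds the edits chosen so far. In Down, the ideal $F\subseteq J$ is the part of the current itemset that was fixed by Up; downward edits leave it intact. Throughout, $p=|y|+1$. Any output halts the whole algorithm.

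**Algorithm Find_Gap.** Call Up$(\varepsilon,\emptyset,P,\emptyset)$, where $\varepsilon$ is the empty pattern. If the call returns, report that there is no gap.

**Procedure Up$(y,J,P',E)$.**

1. If $yJ$ is a gap, output it. If $\|yJ\|>\ell$, return.
2. If $P'=\emptyset$, call Down$(y,J,R,J,Q,E)$ and Down$(yJ,\emptyset,R,\emptyset,Q,E)$, and return.
3. Compute a majority order $a_1,\dots,a_r$ for $P'$.
4. Call Up$(y_{a_1},J_{a_1},P',E)$.
5. For $s=2,\dots,r$, let $P_s=\{v\in P'\mid\tau_v(a_{s-1})>\tau_v(a_s)\}$ and call Up$(y_{a_s},J_{a_s},P_s,E\cup E_{a_{s-1}})$.

**Procedure Down$(y,J,K,F,Q',E)$.**

1. If $yJ$ is a gap, output it. If $\|yJ\|>\ell$, return.
2. If $Q'=\emptyset$, look for a pattern $w\in C(y,J,K)$ with $p\le|w|\le\ell+1$ that obeys $E$. Output one if it exists, and otherwise return.
3. If $J=K=\emptyset$, return. If $J=K\ne\emptyset$, call Down$(yJ,\emptyset,R,\emptyset,Q',E)$ and return.
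4. Choose a minimal item $i$ of $K\setminus J$. Let $Q_1=\{u\in Q'\mid i\in\mathrm{next}(u,y)\}$ and $Q_0=Q'\setminus Q_1$.
   - (a) If $|Q_1|\le|Q_0|$, call Down$(y,J+i,K,F,Q_1,E\cup\{\mathrm{cut}_{p,R_i}\})$ and Down$(y,J,K\cap R_i,F,Q',E)$.
   - (b) Otherwise, call Down$(y,J+i,K,F,Q',E)$ and Down$(y,J,K\cap R_i,F,Q_0,E\cup\{\mathrm{cut}_{p,F}\})$.

The *cell of a call* is $C(y,J)$ for Up and $C(y,J,K)$ for Down. It is contained in the cell of the parent call. In Step 4 of Down, the two children split the cell according to whether $i\in W_p$. All edits in $E$ have position at most $p$, so they are defined on the whole cell.

*Example 10.* Take two incomparable items, and write $a$ and $b$ for their singletons. Let $P=\{aba\}$. Let $Q$ consist of $aaa$, $aab$, $abb$, and the two-element itemset. At the root, the majority order is $a,b$.

The cell $C_a$ contains no gap. In the call for $C_b$, the pattern $aba$ is eliminated in exchange for two edits: inserting $a$ in front, and adding $a$ to the first itemset. The pattern $bb$ obeys both, and this certifies that $bb\not\preceq aba$. It is indeed a gap.

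### 4.4 The Complexity of the Algorithm

We first bound the recursion, then prove correctness, and finally implement Step 2 of Down.

**LEMMA 11.** *Find_Gap makes $(mn\ell)^{O(\log m)}$ calls. In each of them $|E|\le3\lceil\log_2m\rceil$.*

PROOF. Call an edge of the recursion tree a *switch* if it leads from Up to Down. Every other edge either increases $|y|$, or keeps $y$ and decreases $|K\setminus J|$, where $K=R$ in Up. A switch either increases $|y|$ or keeps the cell. A call with children has $|y|\le\ell$. So the depth is at most $D=(\ell+1)(n+1)+1$.

Call an edge *light* if it comes from Step 5 of Up, or if it supplies a cut in Step 4 of Down. A light edge replaces a nonempty set $P'$ or $Q'$ by one of at most half its size. With $h=\lceil\log_2m\rceil$, a path therefore has at most $h$ light edges in each procedure. These supply at most $2h+h$ edits.

Each call has at most $n+1$ children, and at most one outgoing edge is neither light nor a switch. A call is thus determined by its depth together with the depths and child numbers of at most $2h+1$ edges. The number of calls is at most $(D+1)(D(n+1)+1)^{2h+1}$. □

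**LEMMA 12.** *Any pattern output by Find_Gap is a gap.*

PROOF. Put $Q'=Q$ for calls of Up and $P'=\emptyset$ for calls of Down. We claim that, for every call and every $w$ in its cell:

(a) if $w\preceq v$ with $v\in P\setminus P'$, then $e(w)\preceq v$ for some upward $e\in E$;

(b) if $u\preceq w$ with $u\in Q\setminus Q'$, then $u\preceq e(w)$ for some downward $e\in E$.

Both statements are vacuous at the root. Along an edge the cell shrinks and $E$ grows, so only the newly eliminated patterns need checking. Lemma 8(iii) covers Step 5 of Up. Lemma 9(i) covers Step 4(a) of Down, and Lemma 9(ii) covers Step 4(b).

Outputs of Step 1 are tested directly. If $w$ is output in Step 2 of Down, then $P'=Q'=\emptyset$ and $w$ obeys $E$. If $w$ were in ${\downarrow}P$, (a) would give an edit $e$ with $e(w)\in{\downarrow}P\cap{\uparrow}Q$. If $w$ were in ${\uparrow}Q$, (b) would give the same. Both contradict consistency. □

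**LEMMA 13.** *If a gap exists, Find_Gap outputs a pattern.*

PROOF. Suppose a gap exists and nothing is output. Then $yJ$ is not a gap in any call. If the cell of a call contains a gap, that gap specializes $yJ$, so $\|yJ\|\le\ell$ by Observation 4. Every such call therefore proceeds past Step 1.

*The calls of Up.* Say that a call of Up is *good* if its cell contains a gap and every gap in its cell obeys $E$. The root is good.

Consider a good call with $P'\neq\emptyset$. By Lemma 8(i), there is a least $s$ such that $C_{a_s}$ contains a gap. If $s=1$, the corresponding child is good. If $s>1$, take any gap $w\in C_{a_s}$ and any $e\in E_{a_{s-1}}$. By Lemma 8(ii), $e(w)$ lies in $C_{a_{s-1}}$, so it is not a gap. Since it specializes $w$, it lies in ${\uparrow}Q$. The child for $a_s$ is again good.

The recursion is finite, so some good call has $P'=\emptyset$. Let its cell be $C^*=C(y^*,J^*)$, and let $p^*=|y^*|+1\le\ell+1$. For the rest of the proof, fix a gap $w$ of minimum size in $C^*$. We have $|w|\le\ell+1$, since otherwise the first $\ell+1$ itemsets of $w$ would form a smaller gap in $C^*$.

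*The calls of Down.* Say that a call of Down is *good* if all of the following hold:

- $w$ lies in its cell and obeys $E$;
- $F\subsetneq W_p$;
- either $p>p^*$, or $p=p^*$ and $F=J^*$.

In a good call,
$$\mathrm{cut}_{p,S}(w)\in{\downarrow}P\quad\text{for every ideal } S\supseteq F \text{ with } W_p\not\subseteq S. \tag{1}$$
To prove this, we check that the edited pattern lies in $C^*$. If $p>p^*$, the first $p^*$ itemsets are unchanged. If $p=p^*$ and $J^*\ne\emptyset$, the edited itemset still contains $J^*$. If $p=p^*$ and $J^*=\emptyset$, it suffices that the edited pattern begins with $y^*$. The edited pattern is smaller than $w$, so it is not a gap, and (1) follows from Observation 4.

One of the two calls made from $C^*$ is good. If $W_{p^*}\neq J^*$, the first one is. If $W_{p^*}=J^*$, then $w\ne y^*J^*$ implies that both $J^*$ and $W_{p^*+1}$ are nonempty, and the second one is.

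Next, every good call with $Q'\neq\emptyset$ has a good child. In Step 3 we have $W_p=J$, which is nonempty because $F\subsetneq W_p$. Also $W_{p+1}\ne\emptyset$ because $w\ne yJ$. So the child is made, and it is good.

In Step 4, take the child whose cell contains $w$. Only a newly supplied edit needs checking. If it is $\mathrm{cut}_{p,R_i}$, then $i\in W_p$ and $F\subseteq J\subseteq R_i$, so (1) applies. If it is $\mathrm{cut}_{p,F}$, then (1) applies because $F\subsetneq W_p$.

Hence some good call has $Q'=\emptyset$. In it $p\le|w|\le\ell+1$, so $w$ meets the requirements of Step 2 and a pattern is output. This is a contradiction. □

**LEMMA 14.** *If $|E|=t$, Step 2 of Down can be carried out in time $(m\ell)^{O(t+1)}n^{O(1)}$.*

PROOF. Try every length $d$ with $p\le d\le\ell+1$. Also try every choice of a pattern $z_e\in Q$ for each upward $e\in E$ and a pattern $z_e\in P$ for each downward $e\in E$. There are at most $(\ell+1)m^t$ combinations. For each, we seek $w=W_1\cdots W_d$ in the cell with $z_e\preceq e(w)$ for upward $e$ and $e(w)\preceq z_e$ for downward $e$.

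Fix $e$, let $S$ be its ideal, and write $z=z_e$. We express the requirement by the existence of pointers
$$0=c_0\le c_1\le\dots\le c_d\le|z|,$$
where each pair $(c_{r-1},c_r)$ imposes a condition on $W_r$ alone.

Suppose $e$ is upward. Then $e(w)$ is a concatenation of $d$ blocks. Block $r$ is $W_r$, except at the position of $e$, where it is $S\,W_r$ or $W_r\cup S$. We have $z\preceq e(w)$ exactly when there are pointers with $c_d=|z|$ such that each piece $Z_{c_{r-1}+1}\cdots Z_{c_r}$ generalizes block $r$.

For a block $S\,W_r$, discard the first itemset of the piece if it is contained in $S$, and then treat the block as $W_r$. Now an empty piece imposes no condition, and a piece with two or more itemsets is impossible. A piece with one itemset $Z$ requires $Z\subseteq W_r$, or $Z\setminus S\subseteq W_r$ for the block $W_r\cup S$.

Suppose $e$ is downward. Let $S_r=S$ at the position of $e$, and $S_r=R$ elsewhere. We have $e(w)\preceq z$ exactly when there are pointers such that, for each $r$, either

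- $c_r=c_{r-1}$ and $W_r\subseteq R\setminus S_r$, or
- $c_r>c_{r-1}$ and $W_r\subseteq Z_{c_r}\cup(R\setminus S_r)$.

Membership in the cell also consists of lower and upper bounds on individual itemsets. Thus, once the pointers of all $t$ edits at $r-1$ and $r$ are fixed, the conditions on $W_r$ are either impossible or of the form $A\subseteq W_r\subseteq B$. An itemset satisfying the latter exists exactly when the largest ideal contained in $B$ is nonempty and contains $A$. That ideal is then a solution.

Form a graph with layers $0,\dots,d$, whose vertices in each layer are the at most $(\ell+1)^t$ vectors of pointer values. Join vectors in consecutive layers if no pointer decreases and a suitable itemset exists. The required $w$ exists exactly when some path leads from the zero vector in layer 0 to a vector in layer $d$ in which the pointer of each upward $e$ equals $|z_e|$. A graph search finds such a path, and hence $w$, within the stated time. □

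All other work in a call takes polynomial time. Lemmas 11–14 therefore give:

**THEOREM 15.** *For every taxonomy, Problem 3 can be solved deterministically in time $(mn\ell)^{O(\log m)}$.*

## 5. THE DUALIZE AND ADVANCE ALGORITHM FOR SEQUENCES

We now use Find_Gap in the scheme of Gunopulos et al. [2003]. The first routine specializes an interesting pattern until it is maximal. It rejects a candidate without a query if the candidate lies outside $\mathcal L$ or specializes a pattern already rejected.

**Algorithm Extend$(w)$.**

1. For $r=0,1,2,\dots$, as long as $r\le|w|$, do the following for each minimal item $i$ of $R$. While inserting $\{i\}$ after the first $r$ itemsets of $w$ gives an interesting pattern, make the insertion.
2. For $r=1,\dots,|w|$, go through the items $i$ in a linear extension of the taxonomy. If $i\notin W_r$, $W_r+i$ is an ideal, and adding $i$ to $W_r$ gives an interesting pattern, add it.
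3. Return $w$.

**Algorithm All_Patterns.**

1. Set $P:=\emptyset$ and $Q:=\Phi$.
2. Find a gap $w$ of $(P,Q)$. If there is none, output $P$ and $Q\setminus\Phi$, and stop.
3. While $w$ has an immediate generalization outside ${\downarrow}P$, replace $w$ by it.
4. Query $w$. If it is interesting, add Extend$(w)$ to $P$. Otherwise add $w$ to $Q$.
5. Go to Step 2.

### 5.1 The Complexity of the Algorithm

**LEMMA 16.** *On an interesting input $w$, Extend returns a pattern $v\in MTh$ with $w\preceq v$. It asks at most $(2|v|+1)n-|w|$ queries.*

PROOF. The routine terminates because $Th$ is finite. By (F3), there are two kinds of specializations of $v$ to exclude.

From round $r$ of Step 1 onward, nothing is inserted before the $r$th itemset. So inserting $\{i\}$ after the first $r$ itemsets of $v$ gives a specialization of the candidate rejected for $i$ in that round.

Now suppose $i\notin V_r$ and $V_r+i$ is an ideal. All items below $i$ were already present when Step 2 considered $i$ at position $r$. So $i$ was rejected there, and adding it to $V_r$ specializes the rejected candidate. Thus $v$ is maximal.

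Step 1 has at most $(|v|+1)n$ rejections and exactly $|v|-|w|$ acceptances. Step 2 makes at most $|v|(n-1)$ tests. The sum is the stated bound. □

**THEOREM 17.** *Let $\mathcal L$ be a sequence language with $n$ items, any taxonomy, and forbidden list $\Phi$. Let $Th\subseteq\mathcal L$ be finite and closed under generalization. Let $k$ bound the lengths of the patterns in $MTh$, and let $\ell\ge1$ bound the sizes of the patterns in $MTh\cup Bd^-\cup\Phi$. Put*
$$m=|MTh|+|Bd^-|+|\Phi|+2,\qquad N=m+n+\ell .$$
*Then $MTh$ and $Bd^-$ can be computed deterministically in time $N^{O(\log m)}$, using at most*
$$|Bd^-|+(2k+1)n\,|MTh|+1$$
*queries. If the taxonomy is flat and $k=O(\log N)$, the same query bound can be achieved in time $N^{O(\sqrt{\log N/\log\log N})}$.*

PROOF. We show that All_Patterns maintains $P\subseteq MTh$ and $Q\setminus\Phi\subseteq Bd^-$. These inclusions imply that $(P,Q)$ is consistent.

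After Step 3, the pattern $w$ is still a gap by Observation 4. In particular $w\in\mathcal L$. All its proper generalizations lie in ${\downarrow}P$ and so are interesting. If $w$ is uninteresting, it is therefore a new element of $Bd^-$. If it is interesting, Extend$(w)$ belongs to $MTh$, and it is new because $w\notin{\downarrow}P$. So the inclusions are maintained, and Step 2 is executed fewer than $m$ times.

At termination there is no gap. A pattern of $MTh$ is not in ${\uparrow}Q$, so it is in ${\downarrow}P$, and by maximality it is in $P$. A pattern of $Bd^-$ is in neither ${\downarrow}P$ nor ${\uparrow}\Phi$. It therefore specializes a member of $Q\setminus\Phi$, and by minimality it equals that member. The output is correct.

Queries occur only in Step 4. A round that finds an element of $Bd^-$ asks one. By Lemma 16, a round that finds an element of $MTh$ asks at most $1+(2k+1)n-|w|$. Here $w$ is empty only if $P=\emptyset$, which holds in at most one such round. This gives the query bound.

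By Theorem 15, each execution of Step 2 takes time $N^{O(\log m)}$. The remaining work is polynomial in $N$. For the last assertion, use Proposition 6 in Step 2 instead. □

For the language of sets, Extend asks at most one query per item outside $w$. The query bound then becomes $|Bd^-|+n|MTh|+1$. This is the bound of Gunopulos et al., with one additional query for the empty set. Since $k\le1$ in this case, Theorem 17 also includes the best known running time for sets.

## 6. APPLYING THE ALGORITHM TO FREQUENT SEQUENCES AND TO ABSENT SUBSEQUENCES

Let a database $\mathbf r$ be a finite list of sequences of itemsets. A pattern is *frequent* if it generalizes at least $\sigma$ of them, where $\sigma\ge1$. The frequent patterns form a finite set closed under generalization, and greedy matching answers a query in polynomial time. Theorem 17 gives:

**COROLLARY 18.** *In any sequence language, the maximal frequent and minimal infrequent patterns of $\mathbf r$ can be computed in time $N^{O(\log N)}+(N+|\mathbf r|)^{O(1)}$, where $|\mathbf r|$ is the size of the database.*

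This includes the maximal common subsequences of any number of words. The same argument applies to serial and parallel episodes whose frequency is counted over the windows of one event sequence.

The algorithm also computes the analogue, for words, of the minimal transversals of a hypergraph.

**COROLLARY 19.** *Given a finite set $P$ of words, the minimal words that are subsequences of no member of $P$ can be listed in incremental quasi-polynomial time. If $I$ is the input size, including the alphabet, the $j$th word is found, or the list is recognized as complete, in time $(I+j)^{O(\log(I+j))}$.*

PROOF. Let $Q$ consist of the two-element itemsets and the words already listed. Then $(P,Q)$ is consistent, and every unlisted minimal word is a gap. Conversely, Step 3 of All_Patterns turns any gap into an unlisted minimal word. A minimal word is at most one letter longer than the longest word of $P$, so Theorem 15 gives the time bound. □

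## 7. RELATED WORK

The loop of Section 5 is that of Gunopulos et al. [2003]. Similar reductions for monotone Boolean functions appear in Bioch and Ibaraki [1995]. The first quasi-polynomial dualization algorithm for sets is due to Fredman and Khachiyan [1996]. The new ingredient of Theorem 17 is Theorem 15. The faster bound for short patterns is a direct application of Elbassioni et al. [2026].

The closest earlier extension of Dualize and Advance is by Nourine and Petit [2012, 2016]. They reduce dualization in certain posets to dualization of sets. Their method covers rigid sequences, in which the distances between matched letters are prescribed. Elbassioni [2009, 2020] gave quasi-polynomial algorithms for several kinds of products of posets and for distributive lattices. The latter correspond to our patterns of length at most one. For general lattices given by their irreducible elements, dualization is intractable [Babin and Kuznetsov 2017]. Minimal absent subsequences of a single word are studied by Kosche et al. [2021] and Manea et al. [2025].

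Several ideas in Section 4 come from the set case. Recursions that halve one side of the instance are used by Boros and Makino [2009] and by Gottlob and Malizia [2018]. They resemble the halving algorithm of learning theory [Littlestone 1988]. Elbassioni et al. [2026], whose term "gap" we use, follow a majority preference whenever a gap remains possible and attach a witnessing hyperedge to each forced departure. The first half of Lemma 13 follows a path of the same kind. Lemma 14 adapts the classical dynamic programs for common subsequences and supersequences of a fixed number of words.

What sequences require in addition is a replacement for fixed coordinates and for lattice operations. This is supplied by Lemmas 8 and 9, the majority order on steps, and the division of the search into two phases.

## 8. DISCUSSION

We have extended the guarantees of Dualize and Advance from sets to sequential patterns. Elementary edits and a majority vote suffice to reduce the whole known border to logarithmically many conditions.

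We have not determined the optimal exponent for long patterns. It is $O(\log N)$, and under ETH it is not $o(\sqrt{\log N/\log\log N})$. The analysis for sets uses the fact that a pattern which misses a coordinate is excluded for good. In a sequence it may only be delayed, and we do not know whether this makes the problem harder.

The dynamic program of Lemma 14 uses quasi-polynomial space, and it would be useful to obtain the same running time in polynomial space. Our results also do not cover episodes given by arbitrary partial orders, or tree patterns. A natural first question for those languages is whether they admit analogues of Lemmas 8 and 9.
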